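# Exactness of Iterated Conditional Expectations and Elliptical Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ICE (Iterated Conditional Expectation) algorithm of Baranyi and Bolla predicts the responses of a graphical model one after the other, substituting earlier predictions into later regression functions. For Gaussian variables, Cochran's formula shows that the substitution loses nothing and that the order of the responses is irrelevant. Here the distributions are determined for which this remains true in every linear coordinate system. Under mild conditions on the density, and with at least two responses and one context variable, they are exactly the elliptical ones. Neither differentiability nor any form of the regression functions is assumed. Examples show that finitely many coordinate systems, or even an open set of them, do not suffice. Consequences for log-concave distributions and kernel smoothers are also derived.

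*Keywords:* iterated conditional expectation, Cochran's formula, elliptical distribution, halfspace depth, characterization of ellipsoids

## 1. Introduction

The ICE algorithm [1] predicts response variables from context variables along a directed acyclic graph (DAG) or a regression graph. In the smallest interesting case, $X_1,X_2$ are joint responses to a context variable $X_3$. On the regression graph, $X_1$ is predicted by $\mathbb E(X_1\mid X_3)$. On the Markov equivalent DAG with the arrow $X_2\to X_1$, the regression function $P_2(x_3)$ of $X_2$ is substituted into the regression function $P_1(x_2,x_3)$ of $X_1$. The two predictions agree when

$$P_1(P_2(X_3),X_3)=\mathbb E(X_1\mid X_3).\tag{1}$$

For linear regressions, (1) is Cochran's formula $\beta_{1|3}=\beta_{1|3.2}+\beta_{1|2.3}\beta_{2|3}$, see [2]. It is used in Section 4.2 of [1] to argue that the two versions of the algorithm are equivalent.

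In general (1) fails. If $X_2=X_3+\varepsilon_2$ and $X_1=X_2^2+\varepsilon_1$ with independent standard normal errors, its two sides are $X_3^2$ and $X_3^2+1$. Such substitution bias is familiar in econometrics [3], and enlarging the training sample does not remove it. Yet (1) also holds in many nonlinear models, for instance whenever $(X_1,X_2)$ is conditionally centrally symmetric given $X_3$. These models depend on the chosen coordinates, whereas the Gaussian identity survives every linear recoding of the variables. So we ask: *for which distributions is the ICE algorithm exact, or at least independent of the order of the responses, in every linear coordinate system?*

Theorem 3.2 shows that either property characterizes the elliptical distributions. It covers every dimension and every split into at least two responses and at least one context variable. As elliptical regressions are linear, the algorithm has this invariance only when linear regression would do the same job.

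Earlier characterizations of ellipticity by regression assume that the regressions are linear, see Vershik [4], Hardin [5], and Eaton [6]. A recent sequential version appears in [7]: a square integrable vector with nonsingular covariance is elliptical if and only if, in every coordinate system, each coordinate has an affine regression on its predecessors. These results need no density. Affine regressions imply (1) by the tower property, so for our class of densities Theorem 3.2 strengthens the sequential version: it assumes one identity between otherwise arbitrary regression functions. Cox [8] extended Cochran's formula in a different direction, to quantile regression.

Geometrically, (1) says that conditional means obey the consistency axiom that Csiszár [9] imposed on selection rules: adding a constraint that the selected point already satisfies does not move it. For uniform distributions on convex bodies, our theorem gives Brunn's characterization of ellipsoids by centrally symmetric sections [10] (see [11] for a refinement). For general densities, the identity on a single section does not make that section symmetric, so a different argument is needed. Ours uses the halfspace depth and Dupin's relation between floating bodies and barycenters, surveyed in [12]. To our knowledge, the characterization is new even for smooth log-concave densities.

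Section 2 restates the problem in terms of barycenters. The theorem is proved in Section 3, first for three variables and then in general. Section 4 examines the hypotheses, Section 5 gives two applications, and Section 6 lists open questions. Background material and a maximum principle are in the appendices.

## 2. Description of the problem

### 2.1. ICE in a linear coordinate system

Let $\mathcal F_d$ consist of the probability densities $f$ on $\mathbb R^d$ such that

- $\Omega=\{f>0\}$ is open and convex, and $f$ is continuous on $\Omega$;
- $f(x)\le C(1+|x|)^{-d-1-\varepsilon}$ for some $C,\varepsilon>0$.

This class contains a version of every log-concave density, all finite Gaussian mixtures, and the $t$ densities with more than one degree of freedom. Throughout, $\mathbf X$ has a density $f\in\mathcal F_d$. It is *elliptical* if it is an invertible affine image of an orthogonally invariant random vector. By the Cramér–Wold theorem, this means that for some point $c$ and Euclidean norm $s$, the law of $\langle u,\mathbf X-c\rangle/s(u)$ does not depend on $u\ne0$.

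For an invertible matrix $T$, put $\mathbf Y=T\mathbf X$. As in [1], the responses are $Y_1,\dots,Y_k$, and the context is $\mathbf Y_{>k}=(Y_{k+1},\dots,Y_d)$. Let

$$P_j(\mathbf y_{>j})=\mathbb E(Y_j\mid \mathbf Y_{>j}=\mathbf y_{>j}),$$

taken in its continuous version. The ICE predictions are

$$\hat Y_k=P_k(\mathbf Y_{>k}),\qquad \hat Y_j=P_j(\hat Y_{j+1},\dots,\hat Y_k,\mathbf Y_{>k}),\quad j=k-1,\dots,1.$$

These are the quantities that the iterated smoothers of [1] are designed to estimate. If $\mathbf Y$ is Markov compatible with a sparse DAG in this ordering, then $P_j$ depends only on the parents, so using all predecessors loses no generality. The analogue of (1) is

$$P_{k-1}(P_k(\mathbf Y_{>k}),\mathbf Y_{>k})=\mathbb E(Y_{k-1}\mid\mathbf Y_{>k})\quad\text{a.s.}\tag{2}$$

### 2.2. ICE in terms of barycenters

Call a flat (affine subspace) $A$ *admissible* if it meets $\Omega$. Its mass and barycenter, with respect to Lebesgue measure on $A$, are

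$$M(A)=\int_Af,\qquad b(A)=\frac1{M(A)}\int_Axf(x)\,dx.$$

Both are continuous in $A$, and $b(A)\in A\cap\Omega$ (Lemma A.1).

A value of the context determines a $k$-dimensional flat $A_k$. The algorithm reads $\hat Y_j$ off the point $b(A_j)$. It then passes to the hyperplane $A_{j-1}$ of $A_j$ that contains $b(A_j)$ and on which $Y_j$ is constant. This leads to the following condition.

**(C$_k$)** *If $A$ is an admissible $k$-flat and $B$ is a $(k-1)$-flat with $b(A)\in B\subset A$, then $b(B)=b(A)$.*

## 3. Exactness of the ICE algorithm

### 3.1. Exactness with three variables

In this subsection $d=3$, and (C$_2$) is assumed throughout.

#### 3.1.1. Barycenters are the deepest points

Put $H(u,t)=\mathbb P(\langle u,\mathbf X\rangle\ge t)$. When the plane $A=\{x:\langle u,x\rangle=t\}$ is admissible, Dupin's formula (Lemma A.2) gives

$$dH=\frac{M(A)}{|u|}\big(\langle b(A),du\rangle-dt\big).\tag{3}$$

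The halfspace depths of a point $x$ and of an admissible line $\ell=x+\mathbb Rv$ are

$$D(x)=\min_{|u|=1}H(u,\langle u,x\rangle),\qquad \delta(\ell)=\min_{|u|=1,\ u\perp v}H(u,\langle u,x\rangle).$$

The function $D$ is continuous, is positive exactly on $\Omega$, tends to zero at infinity, and has convex upper level sets, cf. [12].

By (3), the gradient of $u\mapsto H(u,\langle u,x\rangle)$ is a positive multiple of $b(A)-x$. So a minimizing plane for $D(x)$, $x\in\Omega$, has $b(A)=x$. A minimizing plane for $\delta(\ell)$ has $b(A)\in\ell$, and hence $b(A)=b(\ell)$ by (C$_2$).

Now fix an admissible plane $\Pi=\{x:\langle n,x\rangle=t\}$ with $|n|=1$, and let $e=e(\theta)$ run through the unit circle of $n^\perp$. For $0<\sigma<M(\Pi)$, define $h=h(\sigma,\theta)$ by requiring that $f$ have integral $\sigma$ over the half-plane $\{x\in\Pi:\langle e,x\rangle\ge h\}$. Let $\ell=\ell(\sigma,\theta)$ be its boundary line. Dupin's formula within $\Pi$ and the implicit function theorem give

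$$\partial_\theta h=\langle b(\ell),e'\rangle,\qquad \partial_\sigma h=-1/M(\ell).$$

The halfspaces whose boundary plane $A$ contains $\ell$ have probabilities

$$F(\sigma,\theta,\varphi)=H(e\cos\varphi+n\sin\varphi,\ h\cos\varphi+t\sin\varphi).$$

Thus $\delta(\ell)=\min_\varphi F$, and by (3),

$$\partial_\theta F=M(A)\cos\varphi\,\langle b(A)-b(\ell),e'\rangle,\qquad \partial_\sigma F=\frac{M(A)\cos\varphi}{M(\ell)}.\tag{4}$$

**Lemma 3.1.**

*(i) The depth $\delta(\ell(\sigma,\theta))$ is a function $\Phi_\Pi(\sigma)$ of $\sigma$ alone.*

*(ii) On every admissible line or plane, the barycenter is the unique maximum point of $D$. Moreover, $\delta(\ell)=D(b(\ell))$.*

*(iii) The maximum of $D$ is $1/2$, and it is attained at a single point $x_0$.*

*Proof.* (i) At every minimizing $\varphi$ we have $b(A)=b(\ell)$, so $\partial_\theta F=0$. By Danskin's theorem (Theorem A.1), $\min_\varphi F$ has derivative zero at every $\theta$.

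(ii) Given $\ell$, let $\Pi$ be a minimizing plane for $\delta(\ell)$, and put $x=b(\Pi)=b(\ell)$. Every line of $\Pi$ through $x$ has barycenter $x$. By Dupin's formula within $\Pi$, the half-plane mass stays constant as such a line rotates about $x$. By (i), all these lines have depth $\delta(\ell)$. A minimizing plane for $D(x)$ contains one of them, so $\delta(\ell)\le D(x)$.

Conversely, $D(y)\le\delta(\ell)$ for every $y\in\ell$. If equality holds, then $y\in\Omega$ and $\Pi$ is also minimizing for $D(y)$, whence $y=b(\Pi)=x$. This settles the case of lines. For a plane, apply it to the lines through its barycenter.

(iii) By (ii), $D$ has a unique maximum point $x_0$, which is the barycenter of every plane through it. Hence $H(u,\langle u,x_0\rangle)$ is constant in $u$. Its values at $u$ and $-u$ add up to 1. □

#### 3.1.2. The depth regions are ellipsoids

Fix $0<p<1/2$. The set $K_p=\{D\ge p\}$ is a convex body contained in $\Omega$. If $D(x)=p$ and $u$ is a minimizer for $D(x)$, then $D(y)<p$ whenever $\langle u,y-x\rangle>0$. Thus $\partial K_p=\{D=p\}$, and every minimizer at a boundary point is an outer normal there.

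On a supporting plane $D\le p$, so by Lemma 3.1 such a plane touches $K_p$ in one point only. In other words, $K_p$ is strictly convex.

Let $S$ be the set of boundary points $x$ with a unique supporting plane $A_x$, and let $u_x$ be the outer unit normal. The set $S$ is dense in $\partial K_p$, see [13, Section 2.2]. For $x\in S$ define

$$N_x(n)=\frac{M(A_x)\,|n\times u_x|}{M\big(x+\mathbb R(n\times u_x)\big)},\tag{5}$$

with $N_x=0$ on $\mathbb Ru_x$. This is a continuous, even, positively homogeneous function on the two-dimensional space $V_x=\mathbb R^3/\mathbb Ru_x$, and it is positive away from zero.

**Lemma 3.2.** *If $x,y\in S$ and $\langle n,y-x\rangle=0$, then $N_x(n)=N_y(n)$.*

*Proof.* Assume $x\ne y$ and $|n|=1$, and let $\Pi$ be the plane through $x,y$ with normal $n$. By strict convexity $\Pi\ne A_x$. So we can write $u_x=e(\theta)\cos\varphi+n\sin\varphi$ with $\cos\varphi=|n\times u_x|>0$.

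The line $\Pi\cap A_x$ is $\ell(\sigma_x,\theta)$ for some $\sigma_x$. By Lemma 3.1, $\Phi_\Pi(\sigma_x)=p$. For $\sigma<\sigma_x$ the line $\ell(\sigma,\theta)$ misses $K_p$, so $\Phi_\Pi(\sigma)<p$. Therefore

$$\sigma_x=\min\{\sigma:\Phi_\Pi(\sigma)\ge p\}=\sigma_y.$$

A minimizer for $\delta(\Pi\cap A_x)$ is also a minimizer for $D(x)$, so it equals $u_x$. By Theorem A.1 and (4), $\Phi_\Pi$ is differentiable at $\sigma_x$ with derivative $N_x(n)$. The same argument at $y$ shows that this derivative is $N_y(n)$. □

**Lemma 3.3.** *There are a point $c_p$, a positive definite matrix $\Sigma_p$, and $\kappa_p>0$ such that $K_p=\{x:(x-c_p)^T\Sigma_p^{-1}(x-c_p)\le1\}$ and*

$$N_x(n)^2=\kappa_p\big(n^T\Sigma_pn-\langle n,x-c_p\rangle^2\big),\qquad x\in\partial K_p.\tag{6}$$

*Proof.* *Step 1: each $N_x^2$ is a quadratic form.* Orient $V_x$ by $\det(u_x,\cdot,\cdot)$. For distinct $x,y\in S$,

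$$\langle u_x,y-x\rangle<0<\langle u_y,y-x\rangle.\tag{7}$$

So $(y-x)^\perp$ projects isomorphically onto both $V_x$ and $V_y$. By Lemma 3.2, the resulting map $R_{xy}:V_x\to V_y$ carries $N_x$ to $N_y$. It reverses orientation by (7), since the cross product of two vectors of $(y-x)^\perp$ is parallel to $y-x$.

For a third point $z\in S$, the map $R_{zx}R_{yz}R_{xy}$ preserves $N_x$, reverses orientation, and fixes the class of the normal of the plane $xyz$. The linear maps preserving $N_x$ form a compact group, which preserves some inner product on $V_x$. For this inner product, our map is the reflection in the line spanned by that normal.

Finitely many planes cannot cover a dense subset of a strictly convex surface. So as $z$ varies, infinitely many different reflections occur. An infinite closed subgroup of $O(2)$ contains all rotations, and hence $N_x$ is a Euclidean norm on $V_x$.

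*Step 2: these forms are restrictions of a single form.* Let $W$ be the four-dimensional space of affine functions on $\mathbb R^3$. On $W_x=\{\xi\in W:\xi(x)=0\}$ put $Q_x(\xi)=N_x(\nabla\xi)^2$. By Lemma 3.2, $Q_x=Q_y$ on $W_x\cap W_y$.

Choose affinely independent $x_1,\dots,x_4\in S$, and use $\xi_i=\xi(x_i)$ as coordinates on $W$. Define a quadratic form $Q$ by taking the coefficient of $\xi_i\xi_j$ from any $Q_{x_l}$ with $l\notin\{i,j\}$. Agreement on the intersections makes this unambiguous, and $Q=Q_{x_l}$ on $W_{x_l}$.

For any other $x\in S$, the form $Q-Q_x$ on $W_x$ vanishes on the four planes $W_x\cap W_{x_l}$. These planes are distinct, because no three points of $\partial K_p$ are collinear. Hence $Q=Q_x$ on $W_x$ for every $x\in S$.

*Step 3: identification of $Q$.* Put $\tau_x=\langle u_x,\cdot-x\rangle$. Since $Q\ge0$ on $W_x$ and $Q(\tau_x)=0$, the associated bilinear form satisfies

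$$Q(\tau_x,\xi)=\lambda_x\,\xi(x),\qquad\xi\in W,$$

for some number $\lambda_x$. By symmetry $\lambda_x\tau_y(x)=\lambda_y\tau_x(y)$. So by (7), the $\lambda_x$ are all positive, all negative, or all zero.

As $S$ is dense in the boundary of a bounded convex body, the $u_x$ positively span $\mathbb R^3$. Hence a finite positive combination $\sum_x\alpha_x\tau_x$ is constant. The constant is negative, as seen at an interior point, and we normalize it to $-1$. It follows that the $\tau_x$ span $W$. Since $Q\ne0$, the $\lambda_x$ are nonzero, and

$$Q(1,\xi)=-\kappa\,\xi(c),\qquad \kappa=\sum\alpha_x\lambda_x\neq0,\qquad c=\kappa^{-1}\sum\alpha_x\lambda_xx.$$

The point $c$ is a proper convex combination of boundary points, so it is interior to $K_p$. With $B(n)=Q(\langle n,\cdot-c\rangle)$, we obtain

$$N_x(n)^2=B(n)-\kappa\langle n,x-c\rangle^2,\qquad x\in S.$$

By density, the right side is nonnegative for all $x\in\partial K_p$. Choosing $x-c\perp n$ shows $B\ge0$. Choosing $n=u_x$ then shows $\kappa>0$, and consequently $B$ is positive definite.

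Write $B(n)=\kappa\,n^T\Sigma n$. For $x\in S$ the matrix $\Sigma-(x-c)(x-c)^T$ is singular, that is, $(x-c)^T\Sigma^{-1}(x-c)=1$. By density, $K_p$ is this ellipsoid, and then $S=\partial K_p$. □

#### 3.1.3. The ellipsoids are concentric and homothetic

Put

$$m_p(u)=\langle u,c_p\rangle,\qquad s_p(u)=(u^T\Sigma_pu)^{1/2},\qquad q_p(u)=m_p(u)+s_p(u).$$

Thus $q_p$ is the support function of $K_p$. At each boundary point the unique outer normal is the minimizer for $D$, so $H(u,q_p(u))=p$. By (3) and the implicit function theorem, $q_p(u)$ is continuously differentiable in $(p,u)$ for $u\neq0$, and

$$\partial_pq_p(u)=-|u|/M(A)<0,\tag{8}$$

where $A$ is the supporting plane with outer normal $u$. Taking odd and even parts in $u$ shows that $c_p$ and $\Sigma_p$ are continuously differentiable in $p$.

**Lemma 3.4.** *There is a positive continuous probability density $w$ on $(0,1/2)$ such that, for every $u\neq0$,*

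$$\langle u,\mathbf X\rangle\overset{d}{=}m_Z(u)+s_Z(u)\cos\Theta.\tag{9}$$

*Here $Z$ has density $w$, and $\Theta$ is uniform on the circle and independent of $Z$.*

*Proof.* Let $v$ be a unit vector, and denote orthogonal projection onto $v^\perp$ by a bar. The density of $\bar{\mathbf X}$ at $y\in\bar\Omega$ is $M(y+\mathbb Rv)$. Let $\bar\Sigma_p$ be the compression of $\Sigma_p$ to $v^\perp$, and let $e(\theta)$ run through the unit circle of $v^\perp$. The boundary of $\bar K_p$ is parametrized by

$$y(p,\theta)=\bar c_p+\bar\Sigma_p^{1/2}e(\theta).$$

It consists of the points $y$ for which the maximum of $D$ on $y+\mathbb Rv$ equals $p$. Therefore $(p,\theta)\mapsto y(p,\theta)$ is a continuously differentiable bijection onto $\bar\Omega\setminus\{\bar x_0\}$.

Let $x\in\partial K_p$ project to $y(p,\theta)$, so that $u_x\perp v$. The inequality $\langle u_x,y(p',\theta)\rangle\le q_{p'}(u_x)$ is an equality at $p'=p$. By (8), this gives $\langle u_x,\partial_py\rangle=-1/M(A_x)$. So the absolute Jacobian is $|\partial_\theta y|/M(A_x)$.

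Put $n=\partial_\theta y/|\partial_\theta y|$. Then $n\times u_x=\pm v$, and (6) gives

$$N_x(n)^2=\kappa_p\big(|\bar\Sigma_p^{1/2}n|^2-\langle\bar\Sigma_p^{1/2}n,e\rangle^2\big)=\kappa_p\langle\bar\Sigma_p^{1/2}n,e'\rangle^2=\kappa_p|\partial_\theta y|^2.$$

By (5), the density of $\bar{\mathbf X}$ in the coordinates $(p,\theta)$ is

$$\frac{M(y+\mathbb Rv)\,|\partial_\theta y|}{M(A_x)}=\frac{|\partial_\theta y|}{N_x(n)}=\kappa_p^{-1/2}.$$

The left side is continuous, and the right side depends on neither $\theta$ nor $v$. Take $w(p)=2\pi\kappa_p^{-1/2}$, and for a given $u$ choose $v\perp u$. □

It remains to use the fact that the same $w$ serves all directions.

**Theorem 3.1.** *If $f\in\mathcal F_3$ satisfies (C$_2$), then $\mathbf X$ is elliptical.*

*Proof.* Computing $H(u,q_p(u))$ from (9) gives

$$\pi p=\int_0^p\arccos\frac{m_p(u)+s_p(u)-m_a(u)}{s_a(u)}\;w(a)\,da.\tag{10}$$

Also, $|m_a(u)|$ and $s_a(u)$ are integrable against $w$, by (9) and $\mathbb E|\mathbf X|<\infty$.

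*The centers.* Fix $u$, omit it from the notation, and put $\Delta=m_p-m_a$. Subtracting the instances of (10) for $u$ and $-u$ yields

$$\int_0^p(m_a-m_p)\,\omega_p(a)\,w(a)\,da=0,\qquad \omega_p(a)=\int_{-1}^1\frac{d\lambda}{\sqrt{s_a^2-(s_p+\lambda\Delta)^2}}.$$

The function $r_a(\lambda)=s_a+\lambda m_a$ is a convex combination of $q_a(u)$ and $q_a(-u)$. By (8), it has a continuous negative derivative in $a$. Furthermore,

$$s_a^2-(s_p+\lambda\Delta)^2=\big[r_a(\lambda)-r_p(\lambda)\big]\big[r_a(-\lambda)-r_p(-\lambda)+2s_p\big].$$

Both factors are positive and decreasing in $a\in(0,p)$. For fixed $p$, their product is at least a positive constant times $p-a$, uniformly in $\lambda$ and locally uniformly in $u$. Thus $\omega_p$ is positive, increasing, and $O((p-a)^{-1/2})$. The maximum principle of Lemma B.1 shows that $m_a(u)$ does not depend on $a$. After a translation, we may assume that every $c_a$ is zero.

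*The shapes.* Now the integrand of (10) is $\arccos(s_p(u)/s_a(u))\,w(a)$. Differentiate with respect to $u$ in a direction $z$, and put $G(a)=\partial_z\log s_a(u)$. This gives

$$\int_0^p\big(G(a)-G(p)\big)\frac{s_p(u)}{\sqrt{s_a(u)^2-s_p(u)^2}}\;w(a)\,da=0.$$

Differentiation under the integral is justified by two bounds. First, $|G(a)|\le s_a(z)/s_a(u)\le s_a(z)/s_p(u)$ for $a\le p$, by the Cauchy–Schwarz inequality. Second, the fraction in the integrand is $O((p-a)^{-1/2})$, locally uniformly in $u$.

The fraction is increasing in $a$, so Lemma B.1 shows that $G$ is constant. As $u$ and $z$ are arbitrary, $s_a=\rho_as$ for a single Euclidean norm $s$ and numbers $\rho_a>0$. By (9), $\langle u,\mathbf X\rangle/s(u)$ has the law of $\rho_Z\cos\Theta$ for every $u\ne0$. □

### 3.2. Exactness with any number of variables

**Theorem 3.2.** *Let $2\le k\le d-1$, and let $\mathbf X$ have a density in $\mathcal F_d$. The following are equivalent.*

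*(a) For every invertible $T$, the target is predicted exactly: $\hat Y_1=\mathbb E(Y_1\mid\mathbf Y_{>k})$ a.s.*

*(b) For every orthogonal $T$, the prediction of each response is a.s. the same in all orders of the responses.*

*(c) For every orthogonal $T$, the nonlinear Cochran formula (2) holds.*

*(d) Condition (C$_k$) holds.*

*(e) $\mathbf X$ is elliptical.*

*Proof.* (e)⇒(a),(b). The restriction of $f$ to an admissible flat is centrally symmetric. Its center is the barycenter of every subflat through that center. Hence $b(A_j)=b(A_k)$ for all $j\le k$, and every response is predicted by its conditional mean given the context.

(a)⇒(c). For $k=2$ there is nothing to prove. For $k>2$, replace $Y_1$ by $Y_1+Y_{k-1}$. The prediction of the target becomes $\hat Y_1+\hat Y_{k-1}$, and subtracting the two instances of (a) gives (2).

(b)⇒(c). When $Y_{k-1}$ is predicted first, its prediction is the right side of (2).

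(c)⇒(d). By continuity, (2) holds at every admissible value of the context. Let $A,B$ be as in (C$_k$), and let $v$ be a unit vector parallel to $B$. Choose an orthonormal basis whose first $k$ vectors are parallel to $A$, with $v$ in position $k-1$ and the normal of $B$ within $A$ in position $k$. Then (2) reads $\langle v,b(B)\rangle=\langle v,b(A)\rangle$. Both barycenters lie in $B$ and $v$ is arbitrary, so they coincide.

(d)⇒(e). We use induction on $d-k$, together with Lemma A.1.

Let $d-k=1$. Planes and lines in a three-dimensional projection pull back to flats of dimensions $d-1$ and $d-2$. So every three-dimensional marginal satisfies (C$_2$) and is elliptical by Theorem 3.1. Put $c=\mathbb E\mathbf X$ and $s(u)=\mathbb E|\langle u,\mathbf X-c\rangle|$. Any two vectors lie in a common three-dimensional subspace. Hence $s$ satisfies the parallelogram law, and the law of $\langle u,\mathbf X-c\rangle/s(u)$ does not depend on $u$. Thus $\mathbf X$ is elliptical.

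Let $d-k\ge2$. The normalized restriction of $f$ to any admissible hyperplane satisfies (C$_k$). By induction it is elliptical, and in particular centrally symmetric. Therefore $f$ satisfies (C$_{d-1}$), and the previous case applies. □

## 4. Considerations on the hypotheses

- **Both bounds on $k$ are needed.** For $k=1$ no substitution takes place. For $k=d$ there is no context, and the algorithm is exact for every centrally symmetric density in $\mathcal F_d$.

- **Recoding only the responses does not suffice.** Conditional central symmetry of the responses makes the algorithm exact under all such recodings, whatever their conditional means are.

- **Finitely many coordinate systems do not suffice.** Let $v_1,\dots,v_r$ list all their axes. Add to the standard Gaussian density a small multiple of $\partial_{v_1}^2\cdots\partial_{v_r}^2\psi$, where $\psi\ne0$ is smooth, odd, and compactly supported. Integration by parts shows that the masses and barycenters of all coordinate flats are unchanged, so the algorithm stays exact. The new density has mean zero but is not even, so it is not elliptical.

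Even a whole neighborhood of the given coordinates is not enough.

**Proposition 4.1.** *There is a smooth, positive, non-elliptical $f\in\mathcal F_3$ for which the algorithm with $k=2$ is exact, in both orders of the responses, for all $T$ near the identity.*

*Proof.* Write $x=\tau a+y$ with $a=(1,1,0)/\sqrt2$ and $y\perp a$. Take a nonzero $g\in C_c^\infty(0,\infty)$ with $\int g(s)\,ds=\int sg(s)\,ds=0$, and $\psi\in C_c^\infty(2,3)$ with integral 1. Put

$$\eta(x)=\operatorname{sign}(\tau)\int g(\tau^2-\lambda|y|^2)\,\psi(\lambda)\,d\lambda.$$

This function is smooth and odd, and it does not vanish identically on the axis $y=0$. It is supported in $\{2|y|^2\le\tau^2\le3|y|^2+C\}$. For $y\ne0$,

$$\eta(x)=\operatorname{sign}(\tau)\,|y|^{-2}\int g(s)\,\psi\big((\tau^2-s)/|y|^2\big)\,ds,$$

so Taylor's formula and the two vanishing moments give $\eta(x)=O(|x|^{-6})$.

Consider a line whose direction satisfies $\tau^2>3|y|^2$. Along it, $\tau^2-\lambda|y|^2$ is a strictly convex quadratic, which is nonpositive where $\tau=0$. It is therefore positive on two half-lines that are symmetric about its vertex and carry opposite signs of $\tau$. So $\eta$ integrates to zero on the line.

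Let $f_0$ be the density proportional to $(1+|x|^2)^{-3}$. For small $\varepsilon>0$, $f=f_0+\varepsilon\eta$ is a positive density in $\mathcal F_3$. It has the same function $H(u,t)$ as $f_0$ for $u$ near $(0,0,1)$, since then $u^\perp$ contains a direction of the above kind. By (3), a plane with such a normal $u$ has the same barycenter under both densities, namely a multiple of $u$.

For $T$ near the identity, the line used in the second step thus lies in a plane through the origin close to $\{x_1=0\}$ or $\{x_2=0\}$. Such a plane meets the cone $\{\tau^2\ge2|y|^2\}$ only at the origin, so $f=f_0$ on the line. Exactness follows from that for $f_0$.

Finally, the mean of $f$ is orthogonal to an open set of vectors $u$, so it is zero. As $f$ is not even, it is not elliptical. □

## 5. Application

### 5.1. Excess risk for log-concave distributions

Let $k=2$ and $d\geq3$. The excess mean-square error of the algorithm over the optimal predictor, averaged over the Haar probability measure on $O(d)$, is

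$$\mathcal R(f)=\int_{O(d)}\mathbb E\big[\hat Y_1-\mathbb E(Y_1\mid\mathbf Y_{>2})\big]^2\,dT.$$

**Corollary 5.1.** *For every $\varepsilon>0$ there is $\gamma=\gamma(d,\varepsilon)>0$ with the following property. If a log-concave density $f$ with mean zero and identity covariance has total variation distance at least $\varepsilon$ from every elliptical distribution, then $\mathcal R(f)\ge\gamma$.*

*Proof.* Suppose that $\mathcal R(f_i)\to0$ along a sequence of such densities. They share a bound $Ce^{-c|x|}$ with constants depending only on $d$, see [14]. So a subsequence converges weakly to a log-concave density $f$ with identity covariance. By [15], weak convergence of log-concave densities implies uniform convergence on closed sets of continuity points of the limit.

By dominated convergence, the masses and barycenters of flats $A_i$ under $f_i$ converge to those of $A$ under $f$, whenever $A_i\to A$ and $A$ is admissible for $f$. Fatou's lemma gives $\mathcal R(f)=0$. By continuity and Theorem 3.2, $f$ is elliptical. But $f_i\to f$ in total variation, a contradiction. □

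### 5.2. Kernel smoothers on a finite sample

**Corollary 5.2.** *Let $2\le k\le d-1$, and take a training sample with at least two distinct points. Rotate it by $T\in SO(d)$, and run the algorithm on the complete DAG with Nadaraya–Watson smoothers, Gaussian kernels, and one fixed bandwidth $h$. For almost every $T$ and almost every context value, interchanging the first two responses to be predicted changes the output.*

*Proof.* The smoothers are exactly the regression functions of the kernel density estimate $\hat f\in\mathcal F_d$. The difference of the two sides of (2) is real analytic on the connected manifold $SO(d)\times\mathbb R^{d-k}$. If it vanished on a set of positive measure, it would vanish identically. Signs of coordinates do not affect (2), so $\hat f$ would be elliptical by Theorem 3.2.

Its centered projections in unit directions would then be rescalings of one another. Each has log-density asymptotic to $-t^2/(2h^2)$, so the scale factors would be 1, and $\hat f$ would be rotation invariant about its mean. Dividing characteristic functions by that of the kernel, the same would hold for the empirical distribution. This is impossible for a finite sample with two distinct points. □

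## 6. Discussion

Markov equivalent graphs describe the same distributions, but the ICE algorithm may give different predictions on them. By Theorem 3.2, for every non-elliptical density in $\mathcal F_d$ this happens after a suitable rotation, already at the second predicted response.

Three questions are left open. The constant in Corollary 5.1 comes from compactness, and its dependence on $d$ and $\varepsilon$ is unknown. Convexity of the support is used to make barycenters continuous and to keep the algorithm defined, and it may be possible to weaken it. Finally, one can pose the same problem for iterated conditional medians, for which Dupin's formula is not directly available.

## Appendix A. Background material on sections and halfspaces

**Lemma A.1.** *Let $f\in\mathcal F_d$. Then $M$ and $b$ are continuous on the admissible flats of each dimension, and $b(A)\in A\cap\Omega$. Normalized restrictions to admissible flats, and marginals under orthogonal projections $L$, belong to the corresponding classes $\mathcal F_j$. The barycenter of an admissible flat $B$ under such a marginal is $L\,b(L^{-1}B)$.*

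*Proof.* If $A$ meets the open convex set $\Omega$, then $A\cap\partial\Omega$ is null in $A$. Parametrize nearby flats isometrically and apply dominated convergence to get continuity. Convexity gives $b(A)\in A\cap\Omega$. The marginal density is $M(L^{-1}y)$ on $L\Omega$ and zero elsewhere, and its tail bound follows by integrating that of $f$. The last claim is Fubini's theorem. □

The next formula goes back to Dupin for uniform distributions, see [12]. It is also the standard formula for the gradient of a quantile [16].

**Lemma A.2.** *For $f\in\mathcal F_d$, $d\geq 2$, the function $H$ is continuously differentiable at admissible hyperplanes, and (3) holds.*

*Proof.* After a rotation and a rescaling of $(u,t)$, write nearby halfspaces as $\{(y,z):z\ge\alpha+\langle\beta,y\rangle\}$. By Fubini's theorem, the increment of $H$ along a short segment in $(\alpha,\beta)$ is the integral along that segment of

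$$-\int_{\mathbb R^{d-1}}\big(d\alpha+\langle d\beta,y\rangle\big)\,f(y,\alpha+\langle\beta,y\rangle)\,dy.$$

The coefficients of this form are continuous by Lemma A.1. This proves (3) for $u=(-\beta,1)$ and $t=\alpha$. The general case follows from $H(\lambda u,\lambda t)=H(u,t)$ for $\lambda>0$, and $\langle b(A),u\rangle=t$. □

**Theorem A.1** (Danskin [17]). *Let $F(s,\varphi)$ and $\partial_sF$ be continuous on the product of an open interval and a compact set. If $\partial_sF(s_0,\varphi)$ has the same value at all minimizers $\varphi$ of $F(s_0,\cdot)$, then $\min_\varphi F(s,\varphi)$ is differentiable at $s_0$, with that value as its derivative.*

## Appendix B. A maximum principle

**Lemma B.1.** *Let $w>0$ and $G$ be continuous on $(0,1/2)$. Suppose that for every $p\in(0,1/2)$ there is a positive, continuous, nondecreasing function $\omega_p$ on $(0,p)$ such that $(1+|G|)(1+\omega_p)w$ is integrable on $(0,p)$ and*

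$$\int_0^p\big(G(a)-G(p)\big)\,\omega_p(a)\,w(a)\,da=0.$$

*Then $G$ is constant.*

*Proof.* Suppose that $G(p_1)\ne G(p_2)$ with $p_1<p_2$. Take $\gamma$ strictly between these values, and put $L(p)=\int_0^p(G-\gamma)w$. Write $\omega_p(a)=\mu_p([0,a])$ for a positive measure $\mu_p$ on $[0,p)$. By the hypothesis and Fubini's theorem,

$$\big(G(p)-\gamma\big)\int_0^p\omega_pw=\int_{[0,p)}\big(L(p)-L(a)\big)\,\mu_p(da).$$

Call $p$ a *record* if $L(p)=\max_{[0,p]}L>0$. At a record, the integrand on the right is nonnegative, and it is positive near $0$, where $\mu_p$ has positive mass. So $G(p)>\gamma$ at every record.

Since $G(p_1)\ne\gamma$, the function $L$ is not identically zero on $[0,p_1]$. After changing the signs of $G$ and $\gamma$ if necessary, there is a record $p_0\le p_1$. The function $G-\gamma$ vanishes between $p_1$ and $p_2$, so it has a first zero $p_*>p_0$. But $L$ increases on $[p_0,p_*]$, so $p_*$ is a record and $G(p_*)>\gamma$. This is a contradiction. □
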